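# Convergence and Divergence of Multigrid with Mass-Lumping and Transforming Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabetić recently proposed a multigrid method with Gauss-Seidel transforming smoothers for the mass-lumped Hodge-Dirac, 1-form Hodge-Laplace and magnetostatics systems, and left its convergence open. We analyse this method for Whitney forms with essential boundary conditions on Freudenthal refinements of Lipschitz polytopes. The lumpings covered include the scaled identity, row sums and barycentric duals. We show that they are consistent with an effective piecewise constant coefficient. In 2D, the W-cycle with sufficiently many smoothing steps converges $h$-uniformly for every ordering of the unknowns. In 3D, the same holds if two regularity exponents of the effective coefficient add up to more than one.

For the two-grid method this condition cannot be dropped. Consider a solid torus with $N$ wedges around its core, lumped by the scaled identity. With enough smoothing, the method converges uniformly for $N\le 11$. For $N\ge13$, any fixed number of smoothing steps and any $0<\gamma<1-12/N$, there are orderings for which the two-grid spectral radius grows at least like $h^{-\gamma}$.

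## 1 Introduction

Transforming smoothers, introduced by Brandt and Dinar [6] and analysed by Wittum [20], relax an indefinite system through a transformed system with positive diagonal blocks. Dabetić [12] carried this idea over to finite element exterior calculus (FEEC) on simplicial meshes. All mass matrices are replaced by diagonal ones, the lumped operator is assembled anew on each level, and Gauss-Seidel is applied to lumped Hodge-Laplacians. The method performed well in experiments, and its convergence theory was left open.

The closest results do not cover it. The variable V-cycle of [9] for the vector Laplacian is analysed on convex domains and excludes the lowest-order elements. The results of [7, 8] need no full regularity, but smooth with preconditioned normal equations or local saddle-point solves. All of these works concern consistent discretizations, whereas the lumpings of [12] are in general inconsistent.

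We show that, under uniform refinement, these lumpings are consistent with a different problem, whose coefficient is constant on each cell of the initial mesh. This leads to two results.

* **Convergence (Theorem 4.3).** With sufficiently many smoothing steps, the two-grid method and the W-cycle converge uniformly in $h$ and in the Gauss-Seidel ordering. In 2D no regularity assumption is needed. In 3D we assume $s_1+s_2>1$, where $s_k$ measures the regularity of the effective Hodge decomposition of $k$-forms.
* **Divergence (Theorem 5.4).** On an explicit family of meshes of a solid torus with the scaled identity lumping, this assumption holds if at most 11 wedges meet at the core. If at least 13 meet, no fixed number of smoothing steps makes the two-grid method converge for all orderings and all $h$. For suitable orderings its spectral radius tends to infinity.

To see the mechanism, measure 1-forms in the norms $\|\Delta^{\theta/2}v\|$, where $\Delta$ is the lumped Hodge-Laplacian. The coarse-grid correction is stable on gradients for $\theta\le s_1$, and on the complementary component for $\theta\ge1-s_2$. A smoother that respects the Hodge decomposition allows a different $\theta$ for each component. Gauss-Seidel mixes the components, so a common range is needed:
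$$1-s_2<\theta<s_1 .$$
In our example the singular exponent at the core is $6/N$, and this range closes at $N=12$. The failure differs from the V-cycle divergence found in [21], which occurs on a hierarchy with a convergent W-cycle.

In Section 2, we define the regularity exponents. In Section 3, we identify the effective coefficient and compare consecutive levels. Section 4 proves convergence, using smoothing and approximation properties in fractional norms as in [2, 15]. Section 5 treats the solid torus.

## 2 Continuous Framework

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz polytope of any topology, with a fixed simplicial mesh $\mathcal T_0$. We write $\|\cdot\|$ for the $L^2$ norm. In Sections 2–4, the constants hidden in $\lesssim$ are independent of the level, the orderings and the number of smoothing steps.

### 2.1 Differential Forms

The spaces $\mathring H\Lambda^k$ and $H^*\Lambda^k$ are as in [12], and $\mathfrak B^k:=d\mathring H\Lambda^{k-1}$. Let $PH^s$ denote the forms that are in $H^s$ on each cell of $\mathcal T_0$. For $0<s<1/2$ we have $PH^s=H^s(\Omega)=[L^2,H^1_0]_s$.

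On a cell $S$, the fractional Hardy inequalities give
$$\|u\|_{L^2(S_h)}\lesssim h^s\|u\|_{H^s(S)} \tag{2.1}$$
in two cases: $s<1/2$ and $S_h$ is an $O(h)$-neighbourhood of $\partial S$; or $n=3$, $s<1$ and $S_h$ is an $O(h)$-neighbourhood of the edges of $S$.

By [11, Section 4], the de Rham complexes on $\Omega$, with and without compact support, admit operators $T$ of order $-1$ such that $I-dT-Td$ is smoothing. Taking $I-dT$, conjugated by the Hodge star in the second case, gives $L^2$-bounded operators $\mathcal R,\mathcal R'$ with
$$\mathcal R:\mathring H\Lambda^k\to H^1,\quad \operatorname{ran}(I-\mathcal R)\subset\mathfrak B^k,\qquad \mathcal R':H^*\Lambda^k\to H^1,\quad \operatorname{ran}(I-\mathcal R')\perp\mathfrak B^k. \tag{2.2}$$

### 2.2 Regularity of the Hodge Decomposition

Let $A=(A_k)$ be symmetric positive definite coefficients on $k$-forms, constant on each cell of $\mathcal T_0$. Put $(u,v)_A:=\int_\Omega\langle Au,v\rangle$, and let $Z$ be the $A$-orthogonal projection onto $\mathfrak B^k$.

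**Definition 2.1.** A number $s\in(0,1)\setminus\{1/2\}$ is *admissible in degree $k$* if $Z$ is bounded on $k$-forms in $PH^s$, and if $s<1/2$ in the case $k=n-1$. We say that $A$ satisfies **condition (R)** if $n=2$, or if $n=3$ and there are admissible exponents $s_1,s_2$ in degrees $1,2$ with $s_1+s_2>1$.

Admissibility reduces to the scalar problem
$$\int_\Omega a\nabla p\cdot\nabla\phi=\int_\Omega F\cdot\nabla\phi\qquad\forall\phi. \tag{2.3}$$
For $k=1$ we have $Zu=\nabla p$, with $a=A_1$, $F=A_1u$ and $p,\phi\in H^1_0$. For $(n,k)=(3,2)$, the field $A_2(u-Zu)$ is curl-free. It therefore equals $\nabla p+\omega$, with $\omega$ in a fixed finite-dimensional space of smooth fields [11, Theorem 1.1]. Then (2.3) holds with $a=A_2^{-1}$, $F=u-a\omega$ and $p,\phi\in H^1$. In both cases, $Z$ is bounded on $PH^s$ if $F\mapsto\nabla p$ is.

**Proposition 2.2 (Admissible Exponents).**

1. In degrees $0$ and $n$, every $s\in(0,1)\setminus\{1/2\}$ is admissible. In the other degrees, every sufficiently small $s>0$ is admissible.
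2. If $n=3$ and $A_1,A_2$ are constant on $\Omega$, then (R) holds.

*Proof.* In degree $0$ we have $Z=0$. In degree $n$, the range of $I-Z$ is spanned by $A_n^{-1}$.

For constant $a$, the map $F\mapsto\nabla p$ is bounded on $H^s$ for all $0\le s<1/2$ [19]. Denote it by $\mathcal S$ when $a=I$. For general $a$ we use the perturbation argument of [5]. Scale $a$ so that $\|I-a\|_\infty<1$. Then $\nabla p=\sum_j(\mathcal S(I-a))^j\mathcal SF$. The operator $\mathcal S(I-a)$ is a strict contraction on $L^2$ and is bounded on $H^{1/4}$. By interpolation, the series converges in $H^s$ for small $s$.

For the second claim, it remains to find an admissible $s_1>1/2$. Let $1/2<s<1$ and $F\in PH^s$. In this range, the trace theorem for $H^{1+s}$ on a polyhedron imposes no compatibility conditions on normal derivatives [3]. So on each cell $S$ there is $p_0\in H^{1+s}(S)\cap H^1_0(S)$, bounded in terms of $F$, such that $F-a\nabla p_0$ has no normal component on $\partial S$. Then $p-p_0$ solves (2.3) with a right-hand side in $H^{s-1}:=(H^{1-s}(\Omega))'$. This *lifting* works for any piecewise constant $a$. For constant $a$, the Dirichlet problem on a Lipschitz polyhedron maps $H^{s-1}$ to $H^{1+s}$ for some $s>1/2$ [13]. $\square$

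## 3 Discrete Setting

Order the vertices of each cell of $\mathcal T_0$, consistently on common faces. Let $h=2^{-\ell}$. To obtain $\mathcal T_\ell$, map each cell affinely onto $\{1\ge x_1\ge\dots\ge x_n\ge0\}$, preserving the vertex order, and cut it by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. This is Freudenthal's refinement [4], which in 2D is the usual uniform refinement. The hyperplanes define the Kuhn triangulation of $\mathbb R^n$. It is invariant under lattice translations, and under point reflections at vertices and edge midpoints.

Let $V^k_\ell\subset\mathring H\Lambda^k$ be the Whitney forms, with basis $\varphi_f$ and degrees of freedom $v(f)=\int_fv$. Put $\mathfrak B_\ell^k:=dV_\ell^{k-1}$. There are uniformly $L^2$-bounded projections $\pi_\ell$ onto $V_\ell^k$ that commute with $d$ on $\mathring H\Lambda^k$ [10, 16]. For $s\in(0,1)\setminus\{1/2\}$ they satisfy
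$$\|u-\pi_\ell u\|\lesssim h^s\|u\|_{PH^s}\qquad\forall u\in PH^s\cap\mathring H\Lambda^k. \tag{3.1}$$
Indeed, $\pi_\ell u$ is a quasi-best approximation. For $s>1/2$, one averages the degrees of freedom of the elementwise means of $u$ as in [14]. This uses only elementwise regularity and the matching of tangential traces. For $s<1/2$, one interpolates between $L^2$ and $H^1_0$.

### 3.1 Mass-Lumping

**Assumption 3.1 (Local Mass-Lumping).** The lumped inner product on $V^k_\ell$ is
$$[u,v]_\ell=\sum_fw(f)u(f)v(f),\qquad w(f)>0.$$
The number $h^{2k-n}w(f)$ depends only on the smallest simplex $S$ of $\mathcal T_0$ containing $f$, and on $h^{-1}f$ up to translation. If $S$ is a cell, this number is invariant under point reflection of $f$. For $k=n$ it depends only on $S$.

The scaled identity $w(f)=h^{n-2k}$ satisfies the assumption. So do the barycentric duals and the $\ell^1$ row sums of [12], the latter taken before boundary unknowns are removed. Both are functions of the star of $f$ that are invariant under congruences and homogeneous of degree $n-2k$, and both equal $1/|f|$ for $k=n$.

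Only finitely many scaled weights occur, so the lumped norm is uniformly equivalent to the $L^2$ norm. From now on, $\delta$ is the lumped adjoint of $d$ and $\Delta:=d\delta+\delta d$. Discrete adjoints and orthogonality refer to the lumped products, and $Z_\ell$ is the orthogonal projection onto $\mathfrak B_\ell$.

By the Poincaré inequality [12, Proposition 3.9], the nonzero eigenvalues of $\Delta$ lie in $[c,Ch^{-2}]$. Let $\hat\Delta$ be $\Delta$ with the eigenvalue $0$ replaced by $1$, and put $\|v\|_\theta^2:=[\hat\Delta^\theta v,v]_\ell$. For $\theta'\le\theta$,
$$\|v\|_{\theta'}\lesssim\|v\|_\theta\lesssim h^{\theta'-\theta}\|v\|_{\theta'}. \tag{3.2}$$
If $v$ is orthogonal to the harmonic forms, then
$$\|v\|_\theta^2=\|Z_\ell v\|_\theta^2+\|dv\|_{\theta-1}^2. \tag{3.3}$$

### 3.2 The Effective Coefficient

**Definition 3.2.** On a cell $S$ of $\mathcal T_0$, extend the fine mesh and its interior weights periodically to $\mathbb R^n$. Let $|Y|$ be the volume of a period. For constant $k$-forms $c,c'$, set
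$$\langle A_kc,c'\rangle:=|Y|^{-1}\sum_fw(f)c(f)c'(f),$$
where $f$ runs through one period. This defines the *effective coefficient* $A$ on $S$. It does not depend on $\ell$.

From now on, $A$ denotes this coefficient. In the language of periodic homogenization, the next proof shows that the correctors vanish by symmetry.

**Lemma 3.3 (Consistency).** Let $1\le k\le n$ and $s\in(0,1)\setminus\{1/2\}$, with $s<1/2$ if $k=n-1$. For $u\in PH^s$, $v\in V^k_\ell$ and $z\in\mathfrak B^k_\ell$,
$$\big|[v,z]_\ell-(u,z)_A\big|\lesssim\big(\|u-v\|+h^s\|u\|_{PH^s}\big)\|z\|.$$

*Proof.* For $k=n$ we have $[v,z]_\ell=(v,z)_A$. Let $k<n$, and call a term *negligible* if it obeys the claimed bound.

Divide each weight equally among the cells of $\mathcal T_0$ that contain its simplex. Consider the contribution of one cell $S$, with weights $w_S$. For a constant form $c$ put
$$\gamma_c(f):=w_S(f)c(f)-\int_S\langle Ac,\varphi_f\rangle=O(h^{n-k}|c|).$$
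Let $c_f$ be the mean of $u$ over the part of the star of $f$ in $S$. By scaling and the fractional Poincaré inequality, the contribution of $S$ is $\sum_f\gamma_{c_f}(f)z(f)$ up to negligible terms. Replacing $c_f$ by the mean belonging to an incident simplex is also negligible.

For $f\not\subset\partial S$, the number $\gamma_c(f)$ agrees with a periodic $k$-chain $\gamma_c^\#$. This chain is a cycle. Indeed, let $g$ be a $(k-1)$-simplex, which is a vertex or an edge. Then $\int\langle Ac,d\varphi_g\rangle=0$. Point reflection at the midpoint of $g$ preserves the weights, multiplies $c$ by $(-1)^k$ and multiplies $d\varphi_g$ by $(-1)^{k-1}$. So their lumped product vanishes too.

By Definition 3.2, $\gamma_c^\#$ annihilates the constant forms, which span the cohomology of the period torus. Hence $\gamma_c^\#=\partial\beta_c$ for a periodic $(k+1)$-chain $\beta_c=O(h^{n-k}|c|)$, linear in $c$.

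Subtract $0=\sum_{g\subset S}\beta_{c_g}(g)\,dz(g)$, where $g$ now runs over $(k+1)$-simplices. Up to negligible terms, all interior contributions cancel, and there remains
$$\sum_{f\subset\partial S}\gamma'_{c_f}(f)z(f),\qquad \gamma'_c(f)=O(h^{n-k}|c|). \tag{3.4}$$
For $s<1/2$ this is negligible by (2.1).

It remains to treat $(n,k)=(3,1)$ and $s>1/2$. Write $z=d\phi$ with $\phi\in V_\ell^0$. Terms within distance $O(h)$ of an edge of $S$ are negligible by (2.1). Inside a facet $F\not\subset\partial\Omega$, the fine edges have three directions $t_j$, and each fine triangle has one edge in each direction. There $\gamma_c'(f)=h^2\lambda_j(c)$ for fixed linear functionals $\lambda_j$.

Replacing $c_f$ by the trace of $u$ costs at most $Ch\cdot h^{s-1/2}\|u\|_{H^s(S)}\cdot h^{-1/2}\|z\|$. So (3.4) reduces to fixed multiples of $h\int_F\lambda_j(u)\,\partial_{t_j}\phi$. Since $0<s-1/2<1/2$, such a term is bounded by a constant times
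$$h\|u\|_{H^{s-1/2}(F)}\|\phi\|_{H^{3/2-s}(F)}\lesssim h^s\|u\|_{H^s(S)}\|\phi\|_{H^{1/2}(F)}\lesssim h^s\|u\|_{H^s(S)}\|z\|,$$
by the inverse and trace inequalities. $\square$

### 3.3 Two-Level Estimates

Let $P:V_{\ell-1}^k\to V_\ell^k$ be the inclusion. Its adjoint $P^*$ is the restriction used in [12], and $P^*\delta=\delta P^*$. On exact forms, the adjoint of $P$ is
$$R:=Z_{\ell-1}P^*:\mathfrak B_\ell\to\mathfrak B_{\ell-1}.$$
The following estimates are lumped, fractional-order counterparts of those in [1].

**Lemma 3.4 (Comparison of Levels).** Let $s$ be admissible in degree $k$, and let $0\le\theta\le s$ and $0\le\theta'\le1$. For $v\in V^k_{\ell-1}$, $z\in\mathfrak B^k_\ell$ and $w\in V^k_{\ell-1}$ with $w\perp\mathfrak B^k_{\ell-1}$,
$$\|Pv\|_\theta\lesssim\|v\|_\theta,\qquad\|Rz\|_{\pm\theta}\lesssim\|z\|_{\pm\theta}, \tag{3.5}$$
$$\|(I-PR)z\|_{\theta'}\lesssim h^{\theta-\theta'}\|z\|_\theta,\qquad\|(I-PR)z\|_{-\theta}\lesssim h^{\theta-\theta'}\|z\|_{-\theta'}, \tag{3.6}$$
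$$\|Z_\ell Pw\|_{\theta'}\lesssim h^{\theta-\theta'}\|w\|_\theta. \tag{3.7}$$

*Proof.* For $i,j\in\{\ell-1,\ell\}$, define $J_{ji}:V^k_i\to V^k_j$ on $w\perp\mathfrak B_i$ and $z\in\mathfrak B_i$ by
$$J_{ji}w:=(I-Z_j)\pi_jw,\qquad J_{ji}z\in\mathfrak B_j,\quad[J_{ji}z,z']_j=[z,\pi_iz']_i\quad\forall z'\in\mathfrak B_j.$$
Then $J_{ii}=I$, $dJ_{ji}w=\pi_jdw$, and $[\delta J_{ji}z,\tau]_j=[\delta z,\pi_i\tau]_i$. So $J_{ji}$ is bounded in $\|\cdot\|_0$ and $\|\cdot\|_1$, and hence in all intermediate norms.

Define continuous counterparts in the same way:
$$\hat w:=(I-Z)w,\qquad \hat z\in\mathfrak B,\quad(\hat z,z')_A=[z,\pi_iz']_i\quad\forall z'\in\mathfrak B.$$
Testing with $z'=d\tau$ shows that $\|A\hat z\|_{H^*\Lambda}\lesssim\|z\|_1$. By (2.2),
$$\hat w=(I-Z)\mathcal Rw,\qquad \hat z=ZA^{-1}\mathcal R'A\hat z.$$
The maps $w\mapsto\mathcal Rw$ and $z\mapsto\mathcal R'A\hat z$ are bounded from $\|\cdot\|_0$ to $L^2$, and from $\|\cdot\|_1$ to $H^1$. Interpolation and admissibility give $\|\hat u\|_{PH^s}\lesssim\|u\|_s$ for $u\in\{w,z\}$.

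Since $\pi_j(w-\hat w)\in\mathfrak B_j$, the difference $\pi_j\hat u-J_{ji}u$ lies in $\mathfrak B_j$ in both cases. Its lumped product with $z'\in\mathfrak B_j$ equals $[\pi_j\hat u,z']_j-(\hat u,z')_A$. Lemma 3.3 and (3.1) therefore give $\|J_{ji}u-\hat u\|\lesssim h^s\|u\|_s$. Using this for both values of $j$ and interpolating, we obtain
$$\|J_{ji}u-u\|\lesssim h^\theta\|u\|_\theta\qquad\forall u\in V_i^k .$$

Now $J_{\ell-1,\ell}z=Rz$ and $Pw-J_{\ell,\ell-1}w=Z_\ell Pw$. Together with (3.2) and the boundedness of $J_{ji}$, this proves all estimates with nonnegative indices. The others follow by duality on exact forms, where $I-PR$ is self-adjoint. $\square$

## 4 Multigrid

### 4.1 Multigrid Algorithm and Error Operator

We recall the method of [12]. Let $\mathsf K$ be the lumped system, $\mathsf T^{\rm R}$ the right transformation, and $\mathsf T=\mathsf K\mathsf T^{\rm R}$. For the Hodge-Dirac operator, $\mathsf K=\mathsf T^{\rm R}=d+\delta$ and $\mathsf T=\Delta$. The other two systems act on $V^0_\ell\times V^1_\ell$:
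$$\mathsf K=\begin{pmatrix}-\epsilon&\delta\\ d&\delta d\end{pmatrix},\qquad \mathsf T^{\rm R}=\begin{pmatrix}-\epsilon&\delta\\ d&I\end{pmatrix},\qquad \mathsf T=\begin{pmatrix}\epsilon+\Delta&(1-\epsilon)\delta\\-\epsilon d&\Delta\end{pmatrix}.$$
Here $\epsilon=1$ gives the Hodge-Laplacian on 1-forms, and $\epsilon=0$ gives magnetostatics.

The splitting $\mathsf Q$ is obtained from $\mathsf T$ by replacing the diagonal block in degree $k$ by its triangular part $Q_k$. The ordering of the $k$-simplices is arbitrary on each level. With $\mathsf E_0=0$, the W-cycle has the error operator
$$\mathsf E_\ell=\mathsf S^{\nu_2}\big(I-P(I-\mathsf E_{\ell-1}^2)\Pi\big)\mathsf S^{\nu_1},\qquad\mathsf S:=I-\mathsf T^{\rm R}\mathsf Q^{-1}\mathsf K,\qquad\Pi:=\mathsf K_{\ell-1}^{-1}P^*\mathsf K_\ell.$$
For the two-grid method, replace $\mathsf E_{\ell-1}$ by $0$. Put $\nu:=\nu_1+\nu_2$.

Harmonic forms are factored out on each level: restricted residuals and iterates are projected onto $(\ker\mathsf K)^\perp$, and we omit this projection from the notation. For trivial topology, this is just the zero-mean condition on $n$-forms in [12]. For the two-grid method, it amounts to using the coarse pseudoinverse and measuring errors modulo $\ker\mathsf K$.

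We work with $\mathsf F_\ell:=\mathsf K^{-1}\mathsf E_\ell^*\mathsf K$, the adjoint of the residual propagation operator. It has the same spectrum as $\mathsf E_\ell$. Since $\mathsf K$ is self-adjoint,
$$\mathsf F_\ell=\mathsf G^{\nu_1}\big(I-P\Pi+P\mathsf F_{\ell-1}^2\Pi\big)\mathsf G^{\nu_2},\qquad\mathsf G:=I-(\mathsf Q^*)^{-1}\mathsf T^*. \tag{4.1}$$
The diagonal blocks $G_k$ of $\mathsf G$ are Gauss-Seidel sweeps in reversed order, for $\Delta$ or for $I+\Delta$.

### 4.2 Transfer Operators

For all three systems, the diagonal block of $\Pi$ in degree $k$ is $\Pi_k=\Delta^{-1}(dP^*\delta+\delta P^*d)$. It satisfies
$$Z_{\ell-1}\Pi_kv=RZ_\ell v,\qquad d\Pi_kv=R\,dv. \tag{4.2}$$
Let $Xv$ be the coexact part of $P^*dv$. For the Dirac operator, the only other blocks are $\Delta^{-1}dX$, from degree $k$ to degree $k+2$. For the other two systems,
$$\Pi(\sigma,u)=(\Pi_0\sigma,\ \Pi_1u+Y\sigma),\qquad Y\sigma:=\Delta^{-1}\big(X\sigma+\epsilon\,d(\Pi_0-P^*)\sigma\big). \tag{4.3}$$

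Assume (R). Fix admissible exponents $s_k$ for $0<k<n$, with $s_1+s_2>1$ if $n=3$. Choose $\beta>0$ with $2\beta\le\min\{1/3,s_1,s_{n-1}\}$, and with $\beta\le s_1+s_2-1$ if $n=3$. Put $s_0=s_n=1-\beta$ and $s_{n+1}=1$, and let
$$(\theta_0,\dots,\theta_n):=\begin{cases}(1-2\beta,\ \beta,\ 0),&n=2,\\(1-2\beta,\ 1-s_2,\ \beta,\ 0),&n=3.\end{cases}$$
Then
$$1-s_{k+1}\le\theta_k<\theta_k+\beta\le s_k,\qquad\theta_{k+2}\le\theta_k. \tag{4.4}$$
On the space of each system, define
$$\|v\|_-:=\sum_k\|v_k\|_{\theta_k},\qquad\|v\|_+:=\sum_k\|v_k\|_{\theta_k+\beta}.$$

**Proposition 4.1 (Approximation Property).** Under (R), the operators $P$ and $\Pi$ are uniformly bounded in both norms, and
$$\|(I-P\Pi)v\|_-\lesssim h^\beta\|v\|_+ .$$

*Proof.* Boundedness of $P$ and $\Pi_k$ follows from (3.3), (3.5), (4.2) and (4.4). For a $k$-form $v$, let $e=v-P\Pi_kv$ and $w=(I-Z_{\ell-1})\Pi_kv$. Then
$$de=(I-PR)dv,\qquad Z_\ell e=(I-PR)Z_\ell v-Z_\ell Pw.$$
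Apply the second estimate of (3.6) in degree $k+1$ to $de$. Apply the first estimate and (3.7) in degree $k$ to $Z_\ell e$. By (3.3), $\|e\|_{\theta_k}\lesssim h^\beta\|v\|_{\theta_k+\beta}$.

For the off-diagonal blocks, it suffices to prove the bound $Ch^\beta$ from $\|\cdot\|_+$ to $\|\cdot\|_-$. Boundedness in each norm then follows from (3.2).

For coexact $w$ we have $[Xv,w]_{\ell-1}=[dv,Z_\ell Pw]_\ell$. So (3.7) gives
$$\|\Delta^{-1}dXv\|_{\theta_k}=\|Xv\|_{\theta_k-1}\lesssim h^{1-\theta_k}\|v\|_1\lesssim h^\beta\|v\|_{\theta_k+\beta}.$$
Since $\theta_{k+2}\le\theta_k$, this settles the Dirac case.

For the other systems,
$$\|Y\sigma\|_1\lesssim\|X\sigma\|_{-1}+\|\Pi_0\sigma-\sigma\|+\|P^*\sigma-\sigma\|.$$
The first two terms are $\lesssim h^{2\beta}\|\sigma\|_1$, by the preceding estimate and (3.6). At a coarse vertex inside a cell of $\mathcal T_0$, the value of $P^*\sigma$ is a convex combination of neighbouring values of $\sigma$. Indeed, the ratio of fine to coarse weights is $2^{-n}$, and the values of a coarse hat function at the fine vertices add up to $2^n$. At the remaining vertices, $P^*\sigma$ is a bounded combination of neighbouring values. By (2.1), the third term is therefore $\lesssim h^{1/3}\|\sigma\|_1$. Hence $\|Y\sigma\|_1\lesssim h^{2\beta}\|\sigma\|_1\lesssim h^\beta\|\sigma\|_{\theta_0+\beta}$. $\square$

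### 4.3 Transforming Smoothers

We use the following theorem on Ritt's resolvent condition [17, 18]. Suppose that $\|(\zeta-1)(\zeta-G)^{-1}\|\le c$ for all $|\zeta|>1$. Then $\|G^j\|+j\|G^j(I-G)\|$ is bounded for all $j\ge0$ by a constant depending only on $c$.

**Proposition 4.2 (Smoothing Property).** For every ordering, every $j\ge0$ and $0\le\theta'\le\theta\le1$,
$$\|G_k^jv\|_\theta\lesssim\big(h\sqrt{j+1}\big)^{\theta'-\theta}\|v\|_{\theta'}. \tag{4.5}$$
Moreover, $\mathsf G^j$ is uniformly bounded in $\|\cdot\|_\pm$, and $\|\mathsf G^jv\|_+\lesssim(h\sqrt j)^{-\beta}\|v\|_-$ for $j\ge1$.

*Proof.* Multiply the diagonal block of $\mathsf T$ by the lumped mass matrix and by $h^{2k+2-n}$. The result $\mathbf A$ is symmetric and positive semidefinite, and has boundedly many bounded entries per row. Its diagonal satisfies $\mathbf D\ge cI$. We have $G_k=I-\mathbf Q^{-1}\mathbf A$, where $\mathbf Q+\mathbf Q^T=\mathbf D+\mathbf A$ and $\mathbf Q$ is uniformly bounded.

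For $|\zeta|>1$ we have $\operatorname{Re}(\zeta-1)^{-1}\ge-1/2$. So the Hermitian part of $\mathbf Q+(\zeta-1)^{-1}\mathbf A$ is at least $\mathbf D/2$. Hence
$$(\zeta-1)(\zeta-G_k)^{-1}=\big(\mathbf Q+(\zeta-1)^{-1}\mathbf A\big)^{-1}\mathbf Q$$
is uniformly bounded. Since $\mathbf AG_k^j=\mathbf Q(I-G_k)G_k^j$ and $G_k$ fixes harmonic forms, the quoted theorem gives
$$\|G_k^jv\|_0\lesssim\|v\|_0,\qquad\|G_k^jv\|_2\lesssim\big(h^2(j+1)\big)^{-1}\|v\|_0. \tag{4.6}$$
This proves (4.5) for $(\theta',\theta)=(0,0)$ and $(0,1)$. The case $(1,1)$ holds because Gauss-Seidel does not increase the energy. Interpolation gives the rest.

For the Hodge-Laplacian and for magnetostatics, $\mathsf G^j$ has one off-diagonal block. It is, respectively,
$$\sum_{i=1}^jG_0^{j-i}(Q_0^*)^{-1}\delta\,G_1^i\qquad\text{or}\qquad-\sum_{i=1}^jG_1^{j-i}(Q_1^*)^{-1}d\,G_0^i. \tag{4.7}$$
We have $\|(Q_k^*)^{-1}\|\lesssim h^2$. By (4.5), the norm of this block from $\|\cdot\|_0$ to $\|\cdot\|_1$ is $\lesssim\sum_i(i(j-i+1))^{-1/2}\lesssim1$.

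In each term, one of the two exponents is at least $j/2$. Estimating that factor by (4.6) and $\|\cdot\|_1\lesssim\|\cdot\|_2$ gives the alternative bound $(h\sqrt j)^{-1}$. Since $\min\{1,(h\sqrt j)^{-1}\}\le(h\sqrt j)^{-\beta}$, the claims on $\mathsf G^j$ follow. $\square$

### 4.4 Convergence

**Theorem 4.3 (Uniform Convergence).** Let the meshes be Freudenthal refinements and let Assumption 3.1 hold. If $n=3$, assume that the effective coefficient satisfies (R). Then there are $\beta>0$, $C$ and $\nu_0$, depending only on $\mathcal T_0$ and the lumping, such that for each of the three systems, all levels and all orderings,
$$\rho(\mathsf E_\ell)\le C\nu^{-\beta/2}.$$
This holds for the two-grid method if $\nu\ge1$, and for the W-cycle if $\nu\ge\nu_0$.

*Proof.* Use the norm $\|\cdot\|_+$ if $\nu_1\ge\nu_2$, and $\|\cdot\|_-$ otherwise. By Propositions 4.1 and 4.2, the two-grid part $\mathsf G^{\nu_1}(I-P\Pi)\mathsf G^{\nu_2}$ has norm at most $C_1\nu^{-\beta/2}$. For the W-cycle, (4.1) gives
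$$\|\mathsf F_\ell\|\le C_1\nu^{-\beta/2}+C_2\|\mathsf F_{\ell-1}\|^2.$$
If $4C_1C_2\nu^{-\beta/2}\le1$, induction yields $\|\mathsf F_\ell\|\le2C_1\nu^{-\beta/2}$. $\square$

The proof also shows that each cycle reduces the residual by this factor in the dual norm.

**Remark 4.4.** Suppose that $\mathcal T_0$ is part of an affine image of the Kuhn triangulation, with its natural vertex order. Then each of the three lumpings has a constant effective coefficient. By Proposition 2.2, the theorem applies in 3D to every Lipschitz polyhedron meshed in this way, convex or not.

**Remark 4.5.** Condition (R) comes from the smoother. For the Dirac operator with the Richardson splitting $\mathsf Q=\rho(\Delta)I$, the operator $\mathsf F_\ell$ commutes with $d$. Its spectrum is then that of its restriction to exact forms, where $\Pi=R$. There (3.6) provides the approximation property between $\|\cdot\|_{s_k}$ and $\|\cdot\|_0$, and the proof goes through without (R).

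## 5 A Threshold in Three Dimensions

### 5.1 Setup

Let $\Sigma$ be a regular $N$-gon with centre $o$. The spokes at the angles $\vartheta_i=2\pi i/N$ cut it into $N$ triangles, which we call wedges. Order the vertices of each wedge counterclockwise, starting from $o$.

Triangulate $\Sigma\times(\mathbb R/4\mathbb Z)$ by the staircase rule. Over a triangle $[v_0,v_1,v_2]$, and between the heights $j$ and $j+1$, the ordered tetrahedra are
$$[(v_0,j),\dots,(v_i,j),(v_i,j+1),\dots,(v_2,j+1)],\qquad i=0,1,2.$$
Placing the four cross-sections at right angles around a line realizes this complex as a mesh $\mathcal T_0$ of a Lipschitz polyhedral solid torus $\Omega_N$. There are no harmonic 1-forms, since $H^1(\Omega_N,\partial\Omega_N)=0$. We use the scaled identity lumping. In this section, constants may also depend on $N$, $\nu$ and $\gamma$.

The mesh $\mathcal T_\ell$ is the staircase triangulation over the uniform refinement $\Sigma_\ell$, with layers of height $h$. Indeed, both are the Kuhn triangulation of each prism. A triangle $T$ of $\Sigma_\ell$ is of one of two types:

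* a scaled translate of its wedge, ordered counterclockwise, for which we set $\chi_T=1$;
* a point-reflected copy, ordered clockwise, for which we set $\chi_T=-1$.

Adjacent triangles have opposite signs, *except across a spoke*, where both signs are $+1$.

In $\Sigma_{\ell-1}$, let $o_i$ be the neighbours of $o$. Put $e_i=[o,o_i]$ and $T_i=[o,o_i,o_{i+1}]$, and let $m_i$ be the midpoint of $e_i$.

### 5.2 The Coarse-Grid Correction

We need two potentials on $\Sigma_{\ell-1}$. The Laplacian of $f$ at a node $x$ of a graph is $\sum_{x'\sim x}(f(x)-f(x'))$.

* The *dual graph* has the triangles as nodes, joined across common edges. Let $q$ be the function of zero mean whose Laplacian is $\cos\vartheta_i-\cos\vartheta_{i+1}$ at $T_i$ and zero elsewhere.
* The *incidence graph* has the vertices, edges and triangles as nodes. Each edge is joined to its endpoints and to its triangles. Let $\Phi$ vanish on boundary vertices and edges, and have Laplacian $\sin\vartheta_i$ at $e_i$ and zero at all other interior nodes.

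**Lemma 5.1 (A Divergent Sum).** Let $N\ge13$ and $0<\gamma<1-12/N$. For large $\ell$,
$$\sum_T\chi_T\,q(T)\Phi(T)\gtrsim h^{-\gamma}.$$

*Proof.* Both potentials have uniformly bounded Dirichlet energy, because their sources are the functionals $\sum_i\cos\vartheta_i\,(f(T_i)-f(T_{i-1}))$ and $\sum_i\sin\vartheta_i\,(f(e_i)-f(o))$.

We have $3\Phi(T)=\sum_{e\subset T}\Phi(e)$. Write $T^e$ for the neighbour of $T$ across $e$. Three times the sum in the lemma equals
$$\sum_{e\subset\text{spokes}}\Phi(e)\sum_{T\supset e}q(T)+\sum_{\chi_T=-1}\ \sum_{e\subset T}\Phi(e)\big(q(T^e)-q(T)\big). \tag{5.1}$$
At triangles with $\chi_T=-1$, the function $q$ is harmonic. So in the second sum we may replace $\Phi(e)$ by $\Phi(e)-\Phi(T)$. That sum is then $O(1)$ by the energy bounds.

Place the nodes at barycentres, and let $f\in\{q,\Phi\}$. Both graphs are symmetric under $\vartheta\mapsto-\vartheta$, and $f$ is odd. Its source is nonnegative in $\Sigma^+=\{0<\vartheta<\pi\}$. Each neighbour of a node in $\Sigma^+$ lies in $\overline{\Sigma^+}$ or is the mirror image of that node. The maximum principle gives $f\ge0$ in $\Sigma^+$. Hence all terms in the first sum of (5.1) are nonnegative.

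For a lower bound, give all triangles the equilateral metric with unit sides, so that the spokes have length $L=2^{\ell-1}$. Then $\Sigma^+$ has flat polar coordinates $(\varrho,\varphi)$ with $|\varphi|<N\pi/12$. Eliminate the edge nodes from the equations for $\Phi$. Away from $o$ and the boundary, $f$ at each remaining node is then an average of values within distance $1$. The averaging weights are invariant under rotation by $2\pi/3$.

Choose $t\in(6/N,12/N)$ with $1-2t\ge\gamma$, and $0<\eta<-\cos(tN\pi/12)$. The function
$$B:=\varrho^{-t}(\cos t\varphi+\eta)$$
is positive only in a strictly smaller sector, and $\operatorname{div}\nabla B=\eta t^2\varrho^{-t-2}$. The averaging weights have zero first moments and isotropic second moments, and the Taylor remainder is $O(\varrho^{-t-3})$. So there is a fixed $\varrho_0$ such that the average of $B$ strictly exceeds $B$ wherever $B>0$ and $\varrho_0\le\varrho\le L/2$.

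At an interior node of $\Sigma^+$, the number $6f$ is at least the source plus the values at the neighbours in $\Sigma^+$. Following paths of bounded length from a source gives $f\ge cB$ for $\varrho_0-1\le\varrho\le\varrho_0$, with $c>0$ independent of $\ell$. Consequently,
$$f\ge c\big(B-2(L/2)^{-t}\big)\qquad\text{in }\Sigma^+\cap\{\varrho\ge\varrho_0-1\}.$$
Otherwise the right side minus $f$ would have a positive maximum at a node with $B>0$ and $\varrho_0<\varrho<L/2$, where its average is strictly larger.

Along the spoke closest to $\varphi=0$, we thus have $q,\Phi\gtrsim\varrho^{-t}$ for $\varrho_0\le\varrho\le c'L$. This includes the values $\Phi(e)$, which are means of their four neighbours. So the first sum in (5.1) is $\gtrsim L^{1-2t}$. $\square$

We now identify forms with cochains and use Euclidean products. Let $\mathbf d$ be the incidence matrix, and let $\mathbf L=\mathbf d\mathbf d^T+\mathbf d^T\mathbf d=h^2\Delta$ on fine 1-cochains. Let $\mathbf P$ and $\mathbf C$ be the matrices of $P$ and $I-P\Pi_1$. All of them commute with the vertical translation $\tau$ by one coarse layer. They therefore act on the quotient of the meshes by $\tau^M$, where $M\ge4$ is a fixed power of two and $\ell$ is large.

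**Lemma 5.2 (Large Entries).** Let $N\ge13$ and $0<\gamma<1-12/N$. For large $\ell$ there are fine edges $a,b$, each with an endpoint over some $m_i$, and a number $\mu$ with $|\mu|\gtrsim h^{-\gamma}$, with the following property. On the quotient by $\tau^M$,
$$(\mathbf{LC})(\tau^ia,\tau^jb)=\mu/M+O(1)\qquad\forall i,j.$$
Only the $O(1)$ term has a constant depending on $M$.

*Proof.* The exact part $RZ_\ell$ of $\Pi_1$ is uniformly bounded in $L^2$. On 2-forms, $P^*=2\mathbf P^T$. Hence $\mathbf{LC}=-2\mathbf W$ up to a uniformly bounded matrix. Here $\mathbf{Wy}:=\mathbf{LPu}$, and the coarse cochain $\mathbf u$ solves
$$\mathbf d^T\mathbf u=0,\qquad\langle\mathbf{du},\mathbf{du}'\rangle=\langle\mathbf{dy},\mathbf{Pdu}'\rangle\quad\forall\mathbf u'. \tag{5.2}$$
In particular, $|\mathbf{du}|\lesssim|\mathbf y|$. In Steps 1–3, all cochains are $\tau$-invariant and products are summed over one period.

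*Step 1: invariant cochains.* An invariant coarse 1-cochain has a value $\Psi(v)$ on the vertical edge over a vertex $v$. It has values $\alpha(e)$ and $\alpha(e)+\Psi(e)$ on the horizontal and the diagonal edge over an edge $e$. For $T=[v_0,v_1,v_2]$ put
$$\Psi(T):=\Psi(e_{02})-\alpha(e_{01})-\alpha(e_{12})+\alpha(e_{02}). \tag{5.3}$$
The coboundary takes the values $\Psi(v)-\Psi(e)$, $v\in e$, on the two faces over $e$. It takes the values $\Psi(e)-\Psi(T)$, $e\subset T$, on the three faces over $T$. Its squared norm is therefore the Dirichlet energy of $\Psi$ on the incidence graph.

Conversely, let $\Psi$ vanish on the boundary. Then (5.3) has a solution $\alpha$ vanishing on the boundary exactly when $\sum_T\chi_T(\Psi(e_{02})-\Psi(T))=0$. This holds whenever the $N$ rotations of $\Psi$ add up to zero.

*Step 2: the source.* For $\psi$ piecewise linear on $\Sigma_{\ell-1}$, summation over the six neighbours of $m_i$ in $\Sigma_\ell$ gives
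$$\sum_{m'\sim m_i}\big(\psi(m_i)-\psi(m')\big)=\psi(o)+\psi(o_i)-\psi(o_{i-1})-\psi(o_{i+1}). \tag{5.4}$$
Put $\lambda:=2\cos(2\pi/N)-1>0$.

One of the two coarse faces over $e_i$ contains an edge of the core. Let $\mathbf y$ have the value $\sin\vartheta_i$ on its vertical midline, and vanish elsewhere.

Let $\mathbf u'$ correspond to $\Psi'$. The Whitney form of $\mathbf{du}'$ is closed, and hence constant on each tetrahedron around the core. Its flux through the face just described is $\Psi'(o)-\Psi'(e_i)$. Call this number $\psi(o_i)$, and set $\psi(o)=0$. The fluxes through the six fine triangles containing the midline are then $\frac12(\psi(m')-\psi(m_i))$. By (5.4),
$$\langle\mathbf{dy},\mathbf{Pdu}'\rangle=-\frac\lambda2\sum_i\sin\vartheta_i\,\Psi'(e_i).$$

The rotations of $\mathbf y$ add up to zero, and so do those of $\mathbf u$. By Step 1, (5.2) is the Dirichlet problem on the incidence graph with this source, tested with functions of zero rotational mean. For rotation-invariant test functions both sides vanish. Hence $\mathbf u$ corresponds to $\Psi=-\frac\lambda2\Phi$.

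*Step 3: the test cochain.* Let $\mathbf x$ have the value $\cos\vartheta_i$ on all horizontal fine edges over $[o,m_i]$. Then $\mathbf d^T\mathbf x$ equals $\cos\vartheta_i$ over $m_i$ and vanishes elsewhere. Since $|\mathbf{du}|\lesssim1$,
$$\langle\mathbf{Wy},\mathbf x\rangle=\langle\mathbf u,\mathbf r'\rangle+O(1),\qquad\mathbf r':=\mathbf P^T\mathbf d\mathbf d^T\mathbf x.$$

Let $r$ be the 1-cochain on $\Sigma_{\ell-1}$ with $r(e_i)=\cos\vartheta_i$ and zero elsewhere. Let $\mathbf r$ have the value $r(e)$ on both edges over $e$. One period contains four fine edges over each edge of $\Sigma_\ell$. So for an invariant coarse 0-cochain $\psi$, (5.4) gives
$$\langle\mathbf r',\mathbf d\psi\rangle=-4\lambda\sum_i\cos\vartheta_i\,\psi(o_i)=-2\lambda\langle\mathbf r,\mathbf d\psi\rangle.$$
Thus $\mathbf r'+2\lambda\mathbf r$ is a cycle in the solid torus formed by one period over the star of $o$. Its rotations add up to zero, and rotations act trivially on homology. It is therefore the boundary of a 2-chain independent of $\ell$, and its product with $\mathbf u$ is $O(1)$.

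On the disc $\Sigma_{\ell-1}$, orient all triangles counterclockwise. The Hodge decomposition then writes $r$ as a gradient plus $\mathbf d^Tq$. The gradient does not contribute, because $\mathbf d^T\mathbf u=0$. By (5.3),
$$\langle\mathbf u,\mathbf r\rangle=\sum_er(e)(2\alpha+\Psi)(e)=\sum_T\chi_Tq(T)\Big(\sum_{e\subset T}\Psi(e)-2\Psi(T)\Big)=\sum_T\chi_Tq(T)\Psi(T).$$
Lemma 5.1 now gives
$$\langle\mathbf{Wy},\mathbf x\rangle=\lambda^2\sum_T\chi_Tq(T)\Phi(T)+O(1)\gtrsim h^{-\gamma}.$$

*Step 4: single entries.* The cochains $\mathbf x$ and $\mathbf y$ involve boundedly many $\tau$-orbits. So there are $a\in\operatorname{supp}\mathbf x$ and $b\in\operatorname{supp}\mathbf y$ such that $\mu:=-2(\mathbf W\mathbf 1_b)(a)$ satisfies $|\mu|\gtrsim h^{-\gamma}$. Here $\mathbf 1_b$ is the indicator of the orbit of $b$.

On the quotient, the unit cochain at $\tau^jb$ is $\mathbf 1_b/M$ plus a cochain of zero $\tau$-mean. It remains to show that $\mathbf W$ is uniformly bounded on cochains of zero mean.

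For such data, the solution $\mathbf u$ of (5.2) also has zero mean. We can thus subtract the gradient of a 0-cochain of zero mean so that the result $\tilde{\mathbf u}$ vanishes on vertical edges. The $2M$ values of $\tilde{\mathbf u}$ over an edge $e$ add up to zero, and consecutive ones differ by a value of $\mathbf{du}$. Since $\mathbf d^T\mathbf u=0$, we get $|\mathbf u|\le|\tilde{\mathbf u}|\le C(M)|\mathbf{du}|$. $\square$

### 5.3 Orderings

Large entries alone do not imply large eigenvalues. The next lemma shows that the freedom in the Gauss-Seidel ordering turns them into large traces.

Let $\mathbf L$ be any symmetric matrix with positive diagonal. Join two distinct indices if the corresponding entry is nonzero. A walk $x_0,\dots,x_j$ in this graph has the *weight*
$$(-1)^j\prod_{i=1}^j\mathbf L(x_i,x_{i-1})\Big/\prod_{i=0}^j\mathbf L(x_i,x_i).$$

**Lemma 5.3 (From Entries to Traces).** Let $\nu\ge1$. Let $(a_i,b_i)$, $1\le i\le p$, be pairs of nodes at finite distance $r\ge4\nu+1$, such that the balls of radius $r+1$ around the $a_i$ are disjoint. Let $\kappa_i$ be the weight of a shortest path from $a_i$ to $b_i$. For every matrix $\mathbf C$, there is an ordering whose Gauss-Seidel matrix $\mathbf G$ for $\mathbf L$ satisfies
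$$\big|\operatorname{tr}(\mathbf{CG}^\nu)^p\big|\ge4^{-p}\Big|\kappa_1\cdots\kappa_p\sum_{\pi\in S_p}\prod_{j=1}^p(\mathbf{LC})(a_{\pi(j)},b_{\pi(j+1)})\Big|,\qquad\pi(p+1):=\pi(1).$$

*Proof.* Write $\mathbf L=\mathbf Q+\mathbf U$, with $\mathbf Q$ lower triangular and $\mathbf U$ strictly upper triangular. Then
$$\mathbf G^\nu=I-\mathbf{R}_\nu\mathbf L,\qquad\mathbf R_\nu=\sum_{j<\nu}(-\mathbf Q^{-1}\mathbf U)^j\mathbf Q^{-1}.$$
Call a step to an earlier node a *descent*. Expanding $\mathbf Q^{-1}$ shows that $\mathbf R_\nu(y,x)$ is the total weight of the walks from $x$ to $y$ with at most $\nu-1$ descents.

For each $i$, group the spheres of radii $1,\dots,r-1$ around $a_i$ into consecutive shells $\mathcal S_1,\dots,\mathcal S_{2\nu}$. Each shell is to contain at least two spheres. Order the nodes as follows.

* Within a shell, list first the nodes of its outermost sphere that are off the chosen shortest path. Then list the path nodes in outward order, and then the rest.
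* List the shells in the order $\mathcal S_\nu,\mathcal S_{\nu-1},\dots,\mathcal S_1,\mathcal S_{\nu+1},\dots,\mathcal S_{2\nu}$.
* Call the $a_i$ and $b_i$ *marked*. All unmarked nodes outside the shells precede all shells.
* Each marked node has a switch $\varepsilon\in\{0,1\}$. If $\varepsilon=1$, a node $a_i$ precedes all unmarked nodes and a node $b_i$ follows them. If $\varepsilon=0$, the node goes to the opposite end.

A walk passing through a marked node makes exactly one descent there, whatever the switch. Hence $\mathbf R_\nu(y,x)$ depends only on the switches of $x$ and $y$, and we write it as a polynomial in them.

A walk to $a_i$ from another marked node crosses the shells inward and makes at least $\nu$ descents. It does not contribute.

A walk from $a_i$ to another marked node makes $\nu-1$ descents between shells, and it contributes only if it makes no other. It then crosses each shell once and in increasing order, which forces it onto the chosen path. It can leave the last shell only to $b_i$, and must stop there. Its first and last steps require both switches to be $1$. Thus
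$$\mathbf R_\nu(b_i,a_i)=\kappa_i\,\varepsilon_{a_i}\varepsilon_{b_i},\qquad\mathbf R_\nu(b_j,a_i)=0\quad(j\ne i). \tag{5.5}$$

Now expand $\operatorname{tr}(\mathbf C-\mathbf{CR}_\nu\mathbf L)^p$. A term containing all $2p$ switches must use $p$ entries of $\mathbf R_\nu$ that pair up the marked nodes. No $a_i$ can be the end of such a walk, so these are the entries $\mathbf R_\nu(b_i,a_i)$ in some order. The coefficient of the product of all switches is therefore, up to sign, the expression inside the absolute value on the right of the claimed bound. Up to sign, this coefficient is also the alternating sum of the traces over the $4^p$ settings of the switches. $\square$

### 5.4 Results

**Theorem 5.4 (Convergence and Divergence on the Solid Torus).** Consider any of the three systems on $\Omega_N$, with the meshes of Section 5.1 and the scaled identity lumping.

1. If $3\le N\le11$, then (R) holds. With sufficiently many smoothing steps, the two-grid method and the W-cycle converge uniformly for all orderings.
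2. If $N\ge13$, fix $\nu_1,\nu_2$ with $\nu\ge1$, and fix $0<\gamma<1-12/N$. There is $c>0$ such that on every sufficiently fine level, some ordering gives the two-grid method
$$\rho(\mathsf E_\ell)\ge c\,h^{-\gamma}.$$

*Proof of 1.* Transport (2.3) to $\Sigma\times(\mathbb R/4\mathbb Z)$, with equilateral wedges. This map is affine on cells, so it preserves $PH^s$. The coefficient $a$ is constant over each wedge, and rotation carries it from one wedge to the next.

In Kuhn coordinates, the mesh and its weights are invariant under the linear map that fixes $(0,0,1)$ and permutes $(1,0,0)$, $(0,1,0)$, $(-1,-1,-1)$ cyclically. This map induces a horizontal rotation by $2\pi/3$. So the horizontal block of $a$ is a multiple of the identity. Therefore
$$a\nabla p\cdot\nabla\phi=c_1\nabla_\Sigma p\cdot\nabla_\Sigma\phi+c_2\,\partial_3p\,\partial_3\phi+\partial_3p\;\xi\cdot\nabla_\Sigma\phi+\xi\cdot\nabla_\Sigma p\;\partial_3\phi,$$
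with constants $c_1,c_2>0$ and a field $\xi$ that is constant on each wedge.

The first two terms give a Laplacian on the product of a cone and a circle. Near the core, the even and odd parts under a reflection solve Neumann and Dirichlet problems in a dihedral angle $N\pi/6<2\pi$. The boundary edges are convex. By [13], this operator maps $H^{s-1}$ data to $H^{1+s}$ solutions for $s<\min\{1,6/N\}$, $s\ne1/2$. Choose such an $s>1/2$ for the Dirichlet case of (2.3), and any $0<s<1/2$ for the Neumann case. Data $F\in PH^s$ are covered as well, using the lifting from Proposition 2.2 when $s>1/2$.

For the full coefficient, the same lifting lets us assume a right-hand side in $H^{s-1}$. The operator $\Lambda=(1-\partial_3^2)^{1/2}$ commutes with the problem, and $\Lambda^s$ maps $H^1$ to $H^{1-s}$. The energy estimate gives $\Lambda^sp\in H^1$, and hence $\partial_3p\in H^s$. The third term is thus a datum $F\in PH^s$. The integral of the fourth is bounded by
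$$C\|\nabla\Lambda^sp\|\,\|\Lambda^{-s}\partial_3\phi\|\lesssim\|\nabla\Lambda^sp\|\,\|\phi\|_{H^{1-s}}.$$
Moving both terms to the right-hand side bounds $\nabla p$ in $PH^s$. So some $s_1>1/2$ and all $s_2<1/2$ are admissible, and Theorem 4.3 applies.

*Proof of 2.* Choose $\gamma<\gamma'<1-12/N$ and an integer $p\ge2/(\gamma'-\gamma)$. Take $a,b,\mu$ from Lemma 5.2 with the exponent $\gamma'$, with $a$ and $b$ in the same coarse layer.

The entries of $\mathbf L$ are bounded integers. Two edges at an interior vertex are adjacent in the graph of $\mathbf L$ unless they lie in a common triangle. An interior vertex off the core has 14 edges, each contained in at most six triangles. Each of these edges is thus adjacent to at least seven of the others, so they form a connected subgraph. It follows that $a$ and $\tau^jb$ are at a distance bounded in terms of $N$ and $j$.

A step in the graph changes the height by $O(h)$. After replacing $b$ by a bounded translate, we may therefore assume that its distance $r$ from $a$ satisfies $4\nu+1\le r\lesssim1$. Take $p$ widely spaced vertical translates $(a_i,b_i)$ of this pair. Fix $M$ so large that Lemma 5.3 applies on the quotient by $\tau^M$. Then $|\kappa_i|\gtrsim1$. By Lemma 5.2, each product in Lemma 5.3 equals $(\mu/M)^p(1+o(1))$ as $h\to0$. So for some ordering of the quotient,
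$$|\operatorname{tr}(\mathbf{CG}^\nu)^p|\gtrsim h^{-p\gamma'}.$$
The quotient has $O(h^{-2})$ edges. Hence $\rho(\mathbf{CG}^\nu)\gtrsim h^{2/p-\gamma'}\ge h^{-\gamma}$.

Lift this ordering to $\mathcal T_\ell$, orbit by orbit. Edges in one orbit are not adjacent, so the lifted sweep acts on $\tau^M$-periodic cochains as $\mathbf G$. Run the method with the reverse of this ordering, so that the lifted sweep is $G_1$.

For the Dirac operator and for magnetostatics, $\mathsf F_\ell$ is block triangular in the degree. One of its diagonal blocks is $G_1^{\nu_1}(I-P\Pi_1)G_1^{\nu_2}$, which has the same spectrum as $(I-P\Pi_1)G_1^\nu$. This proves the claim for these two systems.

For the Hodge-Laplacian, fix a lifted ordering of the vertices, and repeat the expansion of Lemma 5.3 for $\operatorname{tr}((I-P\Pi)\mathsf G^\nu)^p$. By (4.7), the edge ordering enters $\mathsf G^\nu$ linearly, through $G_1^j$ with $j\le\nu$. For $j<\nu$, all entries of $\mathbf R_j$ between an $a_i$ and another marked node vanish. So only $j=\nu$ contributes to the product of all switches. By (4.3), its coefficient is the same as before, with $\mathbf C$ replaced by
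$$\mathbf C-PY(Q_0^*)^{-1}\delta.$$
Formula (4.3) gives $\|Y\sigma\|_0\lesssim\|\sigma\|_1$ without any regularity assumption. Also $\|(Q_0^*)^{-1}\delta u\|_1\lesssim h^{-1}h^2h^{-1}\|u\|_0$. The entries of $\mathbf{LC}$ thus change by $O(1)$, and the same lower bound follows. $\square$

**Remark 5.5.** The construction constrains only edges within distance $O(h)$ of the core. The remaining edges may be ordered among themselves by any ordering lifted from the quotient.

## 6 Conclusion

On Freudenthal refinements, the local mass-lumpings of [12] discretize a problem with a piecewise constant effective coefficient. With sufficiently many smoothing steps, the W-cycle with Gauss-Seidel transforming smoothers converges uniformly in 2D, and in 3D under condition (R).

Some such condition is necessary for the two-grid method. On the solid tori $\Omega_N$, the meshes are shape-regular and the norm equivalence assumed in [12] holds for every $N$. Nevertheless, going from 11 to 13 wedges changes uniform convergence for all orderings into an unbounded spectral radius for some orderings.

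The divergence is proved for the two-grid method and for specially constructed orderings. We do not prove it for a lexicographic ordering, for the full V- or W-cycle, or on a contractible domain, and the case $N=12$ is undecided. The convergence theorem does not cover the V-cycle, a single smoothing step, other refinement rules in 3D, or GMRES for the consistent system.
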